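# A short proof of strong convergence for a proximal bundle method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Van Ackooij, Bello Cruz and de Oliveira introduced a proximal bundle method whose stability centers are projections of the initial point. They proved that the centers converge strongly to the solution nearest to that point, provided that the convex problem has a solution and the subdifferential of the objective is bounded on bounded sets. We give a short, self-contained proof of their whole theorem, including the ball that contains the centers and the strong convergence of a final run of null steps. The main observation is that null steps and descent steps satisfy the same pair of inequalities, so one telescoping argument handles both.

**Keywords** Convex optimization, Nonsmooth optimization, Proximal bundle method, Haugazeau's method, Strong convergence

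**Mathematics Subject Classification (2020)** 49M37 · 65K05 · 90C25

## 1 Introduction

Let $X$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal H\to\mathbb R$ be convex and lower semicontinuous. We consider the problem

$$f_*:=\min_{x\in X}f(x). \tag{1}$$

Our standing assumptions are that its solution set $\mathcal S_*$ is nonempty and that

$$\partial f\ \text{ maps bounded sets to bounded sets.} \tag{2}$$

A proximal bundle method maintains a convex lower model $f_k^M$ of $f$, a stability center $\hat x_\ell\in X$ and a parameter $t_k>0$. From these it computes

$$x_{k+1}:=\arg\min\Big\{f_k^M(x)+\frac1{2t_k}\|x-\hat x_\ell\|^2:\ x\in X\Big\} \tag{3}$$

and the predicted decrease $v_k:=f(\hat x_\ell)-f_k^M(x_{k+1})$. Van Ackooij, Bello Cruz and de Oliveira [1] move the center by the rule

$$\textbf{if }\ f(x_{k+1})\le f(\hat x_\ell)-\gamma v_k,\quad\textbf{then }\ \hat x_{\ell+1}:=P_{\mathbb X_k}(x_0). \tag{4}$$

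Here $\gamma\in(0,1)$, $x_0\in X$ is the initial point, and $\mathbb X_k$ is an outer approximation of $\mathcal S_*$ described in Section 2.1. Iteration $k$ is a *descent step* if the test in (4) is passed, and a *null step* otherwise.

Write $x_*:=P_{\mathcal S_*}(x_0)$ and $D:=\|x_0-x_*\|$. Theorem 1 of [1] states that the quantities in the stopping test vanish along a subsequence, and that:

(i) the stability centers converge strongly to $x_*$;

(ii) every stability center lies in the closed ball with center $(x_0+x_*)/2$ and radius $D/2$;

(iii) if there is a last stability center $\hat x$, then $\hat x=x_*$ and the iterates $x_k$ converge strongly to $\hat x$.

The proof in [1] consists of five lemmas and five propositions, and it joins two separate lines of work.

The first concerns null steps with Kiwiel's aggregation [11], as analyzed by Correa and Lemaréchal [7]; see also [14]. One shows that the optimal values of (3) increase, deduces that the model error $f(x_{k+1})-f_k^M(x_{k+1})$ vanishes, and from this obtains $v_k\to0$. The shortest version of the underlying estimates that we know is due to Liao and Zheng [12, Lemmas 2 and 3]. It is stated in $\mathbb R^n$, for constant $t_k$ and under a Hölder condition. The complexity analyses [8,9] estimate the value of a two-cut subproblem instead.

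The second is Haugazeau's projection method [10], developed in [2] and applied to nonsmooth minimization in [4,5], where property (ii) also appears. Recent accounts are [6, Section 4.3] and [13, Theorem 3.1]. Here one shows that the distances to $x_0$ increase, proves that every weak cluster point is a solution, and then passes from weak to strong convergence.

Combining the shortest versions of these arguments still requires two monotonicity arguments, an estimate of the model error and a passage from weak to strong convergence. The present proof is simpler in three ways:

- One lemma (Lemma 2) serves both kinds of step. Each of its two instances is a classical estimate from the works just cited. What we add is their common form, which also accommodates a varying $t_k$.
- The model error is never estimated. The newest cut gives directly $v_{k+1}\le\gamma v_k+o(1)$ along null steps.
- One argument identifies the limit, whether there are finitely or infinitely many centers. It is a variant of the usual ending of Haugazeau's proof, and it needs only $\inf_\ell f(\hat x_\ell)=f_*$ in place of a statement about all weak cluster points.

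Section 2 describes the method, and Section 3 proves the theorem. No result of [1] is used.

### Notation

We write $B[x,r]$ for the closed ball with center $x$ and radius $r$, and $P_C$ for the orthogonal projection onto $C$. The limit of a finite sequence means its last term.

We use three textbook facts [3, Chapters 3, 11 and 12]. Let $C\subseteq\mathcal H$ be nonempty, closed and convex, let $\varphi:\mathcal H\to\mathbb R$ be convex and lower semicontinuous, and let $u\in\mathcal H$.

- **(F1)** The projection $P_C(u)$ exists, is unique, and satisfies $\langle u-P_C(u),z-P_C(u)\rangle\le0$ for all $z\in C$.
- **(F2)** For $t>0$, the function $\varphi+\frac1{2t}\|\cdot-u\|^2$ has a unique minimizer on $C$.
- **(F3)** If $C$ is bounded, then $\varphi$ attains its minimum on $C$.

## 2 Proximal bundle method with projected centers

An oracle supplies function values and subgradients $g_k\in\partial f(x_k)$ and $\hat g_\ell\in\partial f(\hat x_\ell)$. A *model* is a convex lower semicontinuous function $f_k^M:\mathcal H\to\mathbb R$ with $f_k^M\le f$ on $X$. By (F2), subproblem (3) has a unique solution.

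Whenever $k$ and $\ell$ appear together, $\hat x_\ell$ is the center used at iteration $k$. Put

$$p_k:=\frac{\hat x_\ell-x_{k+1}}{t_k},\qquad \hat e_k:=v_k-t_k\|p_k\|^2. \tag{5}$$

Iteration $k$ produces two affine functions. One is the new cut $f_{k+1}^L(x):=f(x_{k+1})+\langle g_{k+1},x-x_{k+1}\rangle$. The other is the aggregate cut

$$\begin{aligned}f_{k^a}^L(x)&:=f(\hat x_\ell)-v_k+\langle p_k,x-x_{k+1}\rangle\\&\phantom{:}=f(\hat x_\ell)-\hat e_k+\langle p_k,x-\hat x_\ell\rangle.\end{aligned} \tag{6}$$

The first lemma is the usual optimality condition for a proximal step.

**Lemma 1** *We have $f_{k^a}^L\le f_k^M\le f$ on $X$. Moreover,*

$$0\le\hat e_k\le v_k\qquad\text{and}\qquad t_k\|p_k\|^2\le v_k. \tag{7}$$

*Proof* Let $x\in X$ and $s\in(0,1)$. Compare the objective of (3) at $x_{k+1}+s(x-x_{k+1})$ and at $x_{k+1}$. Using convexity of $f_k^M$ and dividing by $s$, we get

$$0\le f_k^M(x)-f_k^M(x_{k+1})-\langle p_k,x-x_{k+1}\rangle+\frac{s}{2t_k}\|x-x_{k+1}\|^2.$$

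Letting $s\downarrow0$ proves the first claim. At $x=\hat x_\ell$ that claim gives $\hat e_k\ge0$, and (7) follows from (5). □

### 2.1 The projection sets

Let $f_k^{\rm best}:=\min_{1\le j\le k+1}f(x_j)$, so that $f_*\le f_k^{\rm best}\le f(x_{k+1})$. Following [1], define

$$\mathbb X_k^{\min}:=\left\{x\in X\ \middle|\ \begin{array}{l}f(\hat x_\ell)+\langle\hat g_\ell,x-\hat x_\ell\rangle\le f_k^{\rm best}\\[2pt] \langle x_0-\hat x_\ell,x-\hat x_\ell\rangle\le0\end{array}\right\}. \tag{8}$$

We call these two inequalities the *level constraint* and the *angular constraint*. A set $\mathbb X_k$ is *admissible* if it is closed and convex and $\mathcal S_*\subseteq\mathbb X_k\subseteq\mathbb X_k^{\min}$.

If $\hat x_\ell$ is either $x_0$ or the projection of $x_0$ onto an admissible set, then (F1) gives

$$\langle x_0-\hat x_\ell,z-\hat x_\ell\rangle\le0\qquad\text{for all }z\in\mathcal S_*. \tag{9}$$

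At any $z\in\mathcal S_*$, both $f(\hat x_\ell)+\langle\hat g_\ell,z-\hat x_\ell\rangle$ and $f_k^M(z)$ are at most $f_*\le f_k^{\rm best}$. By induction on $\ell$, the two sets

$$\mathbb X_k^{\min}\qquad\text{and}\qquad\{x\in\mathbb X_k^{\min}\mid f_k^M(x)\le f_k^{\rm best}\} \tag{10}$$

are therefore admissible at every descent step. In particular, an admissible choice always exists.

### 2.2 The algorithm

We state the method of [1] with zero stopping tolerances.

**Algorithm 1**

- **Step 0 (Initialization).** Fix $\gamma\in(0,1)$, $t_0\ge t_{\min}>0$, $x_0\in X$ and a model $f_0^M$. Put $\hat x_0=x_0$ and $k=\ell=0$.
- **Step 1 (Trial point).** Compute $x_{k+1}$ from (3), and then $v_k$, $p_k$ and $\hat e_k$.
- **Step 2 (Stopping test).** Stop if $\hat e_k=0$ and $p_k=0$.
- **Step 3 (Descent or null step).** If the test in (4) is passed, put $\hat x_{\ell+1}=P_{\mathbb X_k}(x_0)$ for an admissible $\mathbb X_k$, increase $\ell$ by one, and pick $t_{k+1}\ge t_k$. Otherwise keep the center and pick $t_{k+1}\in[t_{\min},t_k]$.
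- **Step 4 (Model update).** Pick a model such that
$$f_{k+1}^M\ge\max\{f_{k^a}^L,\,f_{k+1}^L\}\quad\text{on }X. \tag{11}$$
Increase $k$ by one and return to Step 1.

*Remark 1* In [1], the model $f_{k+1}^M$ is a maximum of finitely many cuts generated so far, among them the two in (11). By Lemma 1 and induction, such a maximum lies below $f$ on $X$, so Step 4 covers this choice.

Step 4 also covers the option of omitting the aggregate cut while keeping all cuts active at $x_{k+1}$. The maximum of the active cuts agrees with $f_k^M$ near $x_{k+1}$, so it gives the same solution of (3). By Lemma 1 it dominates $f_{k^a}^L$ on $X$.

## 3 Convergence analysis

The next lemma will be applied once to the null iterates and once to the stability centers.

**Lemma 2** *Let $u\in\mathcal H$, and let $z_j\in\mathcal H$ and $a_j\in\mathbb R$ satisfy, for all $j\ge0$,*

$$\|z_j-u\|^2\le a_j\qquad\text{and}\qquad a_{j+1}\le a_j+\langle z_j-u,\,z_{j+1}-z_j\rangle. \tag{12}$$

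*Then $(a_j)$ is bounded. Under assumption (2), moreover, $\langle h_j,z_j-z_{j+1}\rangle\to0$ for any choice of $h_j\in\partial f(z_j)$.*

*Proof* Put $\Phi_j:=2a_j-\|z_j-u\|^2$. Expanding $\|(z_j-u)+(z_{j+1}-z_j)\|^2$ and using the second inequality in (12) gives

$$\|z_{j+1}-z_j\|^2\le\Phi_j-\Phi_{j+1}.$$

Together with the first inequality, this yields $0\le\|z_j-u\|^2\le a_j\le\Phi_j\le\Phi_0$. Hence $(a_j)$ and $(z_j)$ are bounded, and $\sum_j\|z_{j+1}-z_j\|^2\le\Phi_0$. By (2) the sequence $(h_j)$ is bounded, and the last claim follows. □

### 3.1 Finitely many descent steps

**Proposition 1** *Suppose that Algorithm 1 does not stop and that every iteration $k\ge\bar k$ is a null step, with center $\hat x$. Then $v_k\to0$ and $\|x_k-\hat x\|\to0$.*

*Proof* Let $k\ge\bar k$. Evaluate (11) at $x_{k+2}$, where its left side equals $f(\hat x)-v_{k+1}$. Since $f(x_{k+1})>f(\hat x)-\gamma v_k$ at a null step, the two cuts give

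$$v_{k+1}\le v_k+\langle p_k,\,x_{k+1}-x_{k+2}\rangle, \tag{13}$$

$$v_{k+1}\le\gamma v_k+\langle g_{k+1},\,x_{k+1}-x_{k+2}\rangle. \tag{14}$$

For $k\ge\bar k$ take

$$u=\hat x,\qquad z_k=x_{k+1},\qquad a_k=t_kv_k,$$

so that $z_k-u=-t_kp_k$. The first inequality in (12) follows from (7). The second follows on multiplying (13) by $t_k$, because $t_{k+1}v_{k+1}\le t_kv_{k+1}$.

By Lemma 2 and $t_k\ge t_{\min}$, the nonnegative sequence $(v_k)$ is bounded, and the inner product in (14) tends to zero. Thus $\limsup v_k\le\gamma\limsup v_k$, which forces $v_k\to0$. Finally, $\|x_{k+1}-\hat x\|^2\le t_kv_k\le t_{\bar k}v_k\to0$. □

### 3.2 Infinitely many descent steps

**Proposition 2** *Suppose that there are infinitely many descent steps, and let $k(\ell)$ be the iteration that produces $\hat x_{\ell+1}$. Then $v_{k(\ell)}\to0$.*

*Proof* Take

$$u=x_0,\qquad z_\ell=\hat x_\ell,\qquad a_\ell=D^2.$$

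The first inequality in (12) holds because $\hat x_\ell$ is either $x_0$ or the projection of $x_0$ onto a set containing $x_*$. The second is the angular constraint at the point $\hat x_{\ell+1}\in\mathbb X_{k(\ell)}^{\min}$. The descent test, the level constraint at $\hat x_{\ell+1}$ and Lemma 2 now give, in this order,

$$0\le\gamma v_{k(\ell)}\le f(\hat x_\ell)-f_{k(\ell)}^{\rm best}\le\langle\hat g_\ell,\,\hat x_\ell-\hat x_{\ell+1}\rangle\to0.\qquad\square$$

### 3.3 Strong convergence

We can now prove Theorem 1 of [1].

**Theorem 1** *Let $X$ be a closed convex subset of a real Hilbert space $\mathcal H$. Let $f:\mathcal H\to\mathbb R$ be convex and lower semicontinuous, with $\partial f$ bounded on bounded sets, and assume $\mathcal S_*\ne\emptyset$. Run Algorithm 1 with any admissible sets $\mathbb X_k$. Then there is an index set $\mathcal A$ such that*

$$\lim_{k\in\mathcal A}\hat e_k=0\qquad\text{and}\qquad\lim_{k\in\mathcal A}\|p_k\|=0. \tag{15}$$

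*The set $\mathcal A$ consists of the last iteration if the algorithm stops, and is infinite otherwise. Moreover, properties (i)–(iii) of the Introduction hold.*

*Proof* If the algorithm stops, (15) is the stopping test. Otherwise Proposition 1 or Proposition 2 shows that $v_k\to0$ along an infinite set $\mathcal A$. Then (15) follows from (7) and $t_k\ge t_{\min}$.

*Property (ii).* Inequality (9) with $z=x_*$ can be rewritten as

$$\|\hat x_\ell-x_*\|^2+\|\hat x_\ell-x_0\|^2\le D^2. \tag{16}$$

By the parallelogram law, the left side equals $2\|\hat x_\ell-\frac{x_0+x_*}2\|^2+\frac12D^2$. This proves (ii).

*Property (i).* Lemma 1 at $x_*$, together with (6) and (16), gives

$$0\le f(\hat x_\ell)-f_*\le\hat e_k+\langle p_k,\hat x_\ell-x_*\rangle\le\hat e_k+D\|p_k\|.$$

Hence $\inf_\ell f(\hat x_\ell)=f_*$ by (15).

The angular constraint gives $\langle\hat x_\ell-x_0,\hat x_{\ell+1}-\hat x_\ell\rangle\ge0$, so the distances $\|\hat x_\ell-x_0\|$ are nondecreasing. Let $r\le D$ be their limit. The set $X\cap B[x_0,r]$ contains all the centers, so the infimum of $f$ over it is $f_*$. By (F3) this infimum is attained. Thus some solution lies within distance $r$ of $x_0$, and $r=D$. Now (16) yields

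$$\|\hat x_\ell-x_*\|^2\le D^2-\|\hat x_\ell-x_0\|^2\to0.$$

*Property (iii).* The preceding argument applies equally to a finite sequence of centers, and shows that its last term $\hat x$ is $x_*$. If the algorithm stops at iteration $k$, then $p_k=0$, so the last iterate $x_{k+1}$ equals $\hat x$. If it does not stop, then $x_k\to\hat x$ strongly by Proposition 1. □

The two sets in (10) are admissible, so we also recover Corollary 2 of [1].

**Corollary 1** *Under the assumptions of Theorem 1 on $f$, $X$ and $\mathcal S_*$, its conclusions hold for either choice of $\mathbb X_k$ in (10).*

## 4 Concluding remarks

The proof rests on the fact that the aggregate cut at a null step and the angular constraint at a descent step both give the second inequality in (12). For null steps, the quantity $\Phi_k$ of Lemma 2 is $2t_k$ times the gap between $f(\hat x)$ and the optimal value of (3), the gap on which classical bundle analyses are built. For descent steps, $\Phi_\ell=2D^2-\|\hat x_\ell-x_0\|^2$ tracks the distance that Haugazeau's analysis monitors. Weak compactness enters the convergence argument only through the existence statement (F3).

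The argument allows nonpolyhedral models. It does not need the constraint qualification on $X$ that appears in [1, Lemma 1]. Finally, it uses the projection in (4) only through (9), which implies $\|\hat x_\ell-x_0\|\le D$, and through the inclusion $\hat x_{\ell+1}\in\mathbb X_k^{\min}$. Theorem 1 therefore holds for any rule for choosing centers that has these two properties.
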